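# Monotone Wasserstein Convergence in the Central Limit Theorem via Normal Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis by optimal transport rests on one inequality: a mixture of independent sources is closer to the Gaussian in $W_2$ than its sources are on average. This inequality does not say that every additional source brings the mixture closer. For entropy, the stronger statement is Shannon's monotonicity problem, solved in 2004. We prove its Wasserstein counterpart for all mixtures that lie within an absolute distance $\varepsilon_0$ of the Gaussian and in which no source carries more than half of the variance. The sources need only finite variance. They may be discrete or heavy-tailed, and their laws may differ. It follows that, for every non-Gaussian law with finite variance, the $W_2$ distance in the central limit theorem is eventually strictly decreasing. Truncated at an absolute level, it is nonincreasing from the first step. Eventual monotonicity fails for $W_p$ whenever $1<p<2$. Far from the Gaussian we do not settle the question, but we show that $W_2^2$ never rises by more than $0.03$ along the central limit theorem.

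## 1 Introduction

Linear Independent Component Analysis (ICA) separates sources by looking for the least Gaussian projections of the data. Jha, Besserve, and Buchholz (2026), and independently Laplante, Ambroise, and Humbert (2026), measure non-Gaussianity by $W_2^2(\cdot,\Gamma)$, where $\Gamma$ is standard normal. Their contrast identifies the sources because of the following result. We call a random variable *standardized* if it has mean zero and variance one.

**Theorem 1** (Tanaka 1973; Johnson and Samworth 2005). *For independent standardized $Z_1,\dots,Z_d$ and a unit vector $\boldsymbol\alpha$,*
$$W_2^2(\boldsymbol\alpha^\top\mathbf Z,\Gamma)\le\sum_j\alpha_j^2\,W_2^2(Z_j,\Gamma).$$

Entropy, which this contrast replaces, satisfies a stronger inequality. It compares a mixture with the mixtures that omit a single source.

**Theorem 2** (Artstein, Ball, Barthe, and Naor 2004). *In the same setting, with $d\ge2$, $S=\boldsymbol\alpha^\top\mathbf Z$ and differential entropy $h$,*
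$$\sum_j e^{2h(S-\alpha_jZ_j)}\le(d-1)\,e^{2h(S)}.$$

For i.i.d. standardized sources, put
$$S_n=n^{-1/2}(Z_1+\dots+Z_n),\qquad w_n=W_2(S_n,\Gamma).$$
Theorem 2 shows that $h(S_n)$ is nondecreasing. Theorem 1 gives $w_{kn}\le w_n$, but not $w_{n+1}\le w_n$. It therefore leaves open whether the transport contrast registers each additional source.

**Related work.** Villani (2003, Problem 7.20) asked whether the $W_2$ distance between the normalized convolution powers of two measures is monotone. Schachermayer, Schmock, and Teichmann (2009) gave a counterexample with two non-Gaussian measures. Johnson and Samworth (2005) used monotonicity along powers of two to prove the central limit theorem. To our knowledge, the Gaussian case of Villani's question has remained open, even for large $n$. The asymptotic results of Rio (2011) and Bobkov (2018) require more than two moments. Under finite variance alone, $w_n$ has no universal rate of decay.

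Monotonicity is known for entropy and Fisher information, with short proofs by Madiman and Barron (2007) and Courtade (2016). It is also known for the Stein discrepancy (Courtade, Fathi, and Pananjady 2019). These proofs use that the score, or the Stein kernel, of a sum is a conditional expectation of simpler ones. Transport maps have no such projection identity. We take two ideas from this literature: Gaussian smoothing and the drop in variance under conditioning. We also use the convexity of $\Phi$-entropies (Latała and Oleszkiewicz 2000) and a gradient bound of Bakry and Ledoux (1996).

**Our contribution.** Theorem 3 is the Wasserstein version of Theorem 2 in a neighbourhood of the Gaussian. The radius of this neighbourhood depends neither on the number of sources nor on their laws. Every central limit sequence enters it, which gives eventual monotonicity for all laws with finite variance (Corollary 2). Proposition 1 limits what can happen outside the neighbourhood, and Proposition 2 shows that eventual monotonicity fails for the orders $1<p<2$.

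## 2 The Leave-One-Out Inequality

For a centered, square-integrable $U$, let
$$T(U)=\max\mathbb E[U\Gamma],$$
where the maximum runs over all couplings. The functional $T$ is positively homogeneous and $1$-Lipschitz for $W_2$, and $T(U)^2\le\operatorname{Var}U$. For standardized $U$,
$$W_2^2(U,\Gamma)=2-2T(U).\tag{1}$$
The square of $T$ takes the role of entropy power.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $Z_1,\dots,Z_d$ be independent and standardized, let $\boldsymbol\alpha$ be a unit vector with $\max_j\alpha_j^2\le1/2$, and let $S=\boldsymbol\alpha^\top\mathbf Z$. If $W_2(S,\Gamma)\le\varepsilon_0$, then*
$$\sum_{j=1}^dT(S-\alpha_jZ_j)^2\le(d-1)\,T(S)^2.\tag{2}$$
*Equality holds if and only if $S$ is Gaussian.*

The full proof is in Appendices A–D.

*Proof sketch.* We add Gaussian noise and show that a violation of (2) would persist at every noise level. This is impossible, because the two sides become equal as the noise grows.

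The derivative of the violation is governed by the deviation of the slope of the transport map from a constant. The Efron–Stein inequality reduces its sign to one question: how strongly does the event $\{S>x\}$ depend on the individual sources? In the centre of the distribution, the dependence is almost the Gaussian one. Closeness in $W_2$ gives no such information in the tails, so we treat these separately. As long as the transport map stays steep, a Hardy inequality makes the tail negligible. Beyond the first point where the map flattens, the tail is produced by a single large source, and the dependence is stronger than in the Gaussian case. ∎

**Deleting one source.** Write $S^{(j)}=(S-\alpha_jZ_j)/\sqrt{1-\alpha_j^2}$. The weights $(1-\alpha_j^2)/(d-1)$ sum to one, so (1), (2) and Jensen's inequality give the following.

**Corollary 1.** *Under the assumptions of Theorem 3, if $S$ is not Gaussian, then*
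$$W_2^2(S,\Gamma)<\sum_{j=1}^d\frac{1-\alpha_j^2}{d-1}\,W_2^2(S^{(j)},\Gamma).$$

Starting from any non-Gaussian mixture, one can thus delete sources one at a time and raise the contrast at each step. This continues until the contrast exceeds $\varepsilon_0^2$ or one source carries more than half of the variance.

**Identically distributed sources.** For the central limit theorem we obtain three statements.

**Corollary 2.** *There are absolute constants $\varepsilon_1,\sigma_0>0$ such that the following hold for every standardized non-Gaussian law.*

1. *If $w_n\le\varepsilon_1$, then $w_n>w_{n+1}>w_{n+2}>\cdots$. In particular, $(w_n)$ is eventually strictly decreasing.*
2. *The sequence $\min(w_n,\varepsilon_1)$ is nonincreasing for all $n\ge1$.*
3. *For independent Gaussian dithering of size $\sigma\ge\sigma_0$, the sequence $W_2(S_n+\sigma\Gamma,\sqrt{1+\sigma^2}\,\Gamma)$ is strictly decreasing for all $n\ge1$.*

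## 3 Scope of the Monotonicity

**Sums far from the Gaussian.** Without a smallness assumption we prove only approximate monotonicity.

**Proposition 1.** *For every standardized law and all $m\ge n$, we have $w_m^2\le w_n^2+0.03$.*

**Other Wasserstein orders.** Jha, Besserve, and Buchholz (2026) used rare large jumps to show that mixing two sources can increase $W_p$ when $p<2$. Repeating their mechanism at infinitely many scales shows that Corollary 2 depends on the order of the distance.

**Proposition 2.** *For every $1<p<2$ there is a standardized law with $W_p(S_{2n},\Gamma)>W_p(S_n,\Gamma)$ for infinitely many $n$.*

Corollary 2 and both propositions are proved in Appendix E.

## 4 Conclusion

Near the Gaussian, the Wasserstein contrast satisfies the same leave-one-out inequality as entropy, with no assumption on the sources beyond finite variance. Convergence in the central limit theorem is therefore always eventually monotone in $W_2$.

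We have not proved that $w_{n+1}\le w_n$ for every law and every $n$. Any counterexample must have $w_n>\varepsilon_1$. Our constants $\varepsilon_0$ and $\varepsilon_1$ come from compactness arguments and are not explicit. The proof also uses the order of the real line, so the vector-valued case remains open.

# Appendix

We use four classical results.

- **Efron–Stein inequality.** The variance of a function of independent variables is at most the sum, over these variables, of its expected conditional variance given all the others.
- **Gaussian Poincaré inequality.** Under $\mathcal N(0,s^2)$, and under its conditioning on any interval, $\operatorname{Var}g\le s^2\,\mathbb E g'^2$.
- **Cramér's theorem.** If a sum of two independent variables is Gaussian, then both are Gaussian, possibly degenerate.
- **Feller's theorem.** Consider a triangular array of independent centered variables whose largest variance tends to $0$ and whose total variance tends to $v$. If the row sums converge to $\mathcal N(0,v)$, then Lindeberg's condition holds.

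## A Normal Scores under Gaussian Smoothing

Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f., and let $\bar\Phi=1-\Phi$. The function $\mathcal I=\varphi\circ\Phi^{-1}$ satisfies $\mathcal I(p)=\mathcal I(1-p)$ and $\mathcal I''=-1/\mathcal I$.

Let $U$ be centered and square integrable, with an independent nondegenerate Gaussian summand. Denote its c.d.f. by $F$ and its density by $f$, and set
$$\psi=\Phi^{-1}\circ F,\qquad\omega=\psi',\qquad I=\varphi\circ\psi=\mathcal I\circ F.$$
Then $\psi$ is the optimal map from $U$ to $\Gamma$. Moreover $f=\omega I$ and $I(x)=\mathbb E[\psi(U);U>x]$. For Lipschitz $g$, Fubini's theorem gives
$$\mathbb E[g(U)\psi(U)]=\int g'I.\tag{3}$$
In particular $T=T(U)=\int I$. We define
$$B=\int\omega^2I,\qquad u=\omega-\frac1T,\qquad\eta=TB-1=T\int u^2I,\qquad H=\int\omega'^2I.$$
Note that $\int uI=0$. The quantity $\eta\ge0$ is scale invariant and vanishes only for Gaussian $U$.

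**Lemma 1.** *Let $U_0$ be centered and square integrable. Consider the quantities above for $U_\tau=U_0+\sqrt\tau\,\Gamma$, where $\Gamma$ is independent of $U_0$ and $\tau>0$.*

1. *We have $\omega\le\tau^{-1/2}$, $\;1/T\le\tau^{-1/2}$ and $\eta\le T\tau^{-1/2}$.*
2. *The functions $T^2$ and $\eta$ are locally absolutely continuous in $\tau$. Almost everywhere, $\partial_\tau T^2=1+\eta$ and $\partial_\tau\eta\le-TH$.*
3. *As $\tau\to\infty$, $\operatorname{Var}U_\tau-T^2\to0$.*

Part 1 is the Bakry–Ledoux bound. Part 2 parallels the concavity of entropy power (Costa 1985).

*Proof.* Let $F_0$ be the c.d.f. of $U_0$. Then $F(x)=\mathbb EF_0(x+\sqrt\tau\Gamma)$ and $\sqrt\tau f(x)=\mathbb E[\Gamma F_0(x+\sqrt\tau\Gamma)]$. Among $[0,1]$-valued functions of $\Gamma$ with a given mean, the indicator of a half-line has the largest covariance with $\Gamma$. Hence $\sqrt\tau f\le I$. The other bounds in part 1 follow from $\int\omega I=1$.

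Both $F$ and $f$ solve the heat equation. Applying the chain rule to $I=\mathcal I(F)$ and $\omega^2I=f^2/\mathcal I(F)$ gives
$$(\partial_\tau-\tfrac12\partial_x^2)I=\tfrac12\omega^2I,\qquad(\partial_\tau-\tfrac12\partial_x^2)(\omega^2I)=-\omega'^2I-\tfrac12\omega^4I.$$
Integrate over a compact time interval in $(0,\infty)$, against spatial cutoffs that increase to $1$ and whose second derivatives tend to $0$ uniformly. The terms with $\partial_x^2$ vanish in the limit, because $\omega^2I\le I/\tau$ and $I$ is integrable. The right-hand sides converge monotonically. Thus
$$\partial_\tau T=\tfrac12B,\qquad\partial_\tau B=-H-\tfrac12\int\omega^4I.$$
Since $B^2\le T\int\omega^4I$, part 2 follows.

For part 3, put $e_\tau=\mathbb E\operatorname{Var}(U_0\mid U_\tau)$. Gaussian integration by parts gives
$$B=\tau^{-1/2}\,\mathbb E[\Gamma\psi(U_\tau)]\le\tau^{-1/2}\,\|\mathbb E[\Gamma\mid U_\tau]\|_2=\frac{\sqrt{\tau-e_\tau}}{\tau}.$$
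Therefore $T^2\ge B^{-2}\ge\tau+e_\tau$. It remains to show that $e_\tau\to\operatorname{Var}U_0$.

For estimating $U_0$, observing $U_\tau$ is equivalent to observing $(rU_0+\beta_r)_{r\le1/\tau}$, where $\beta$ is a Brownian motion. On $[0,1]$ the law of this path is absolutely continuous with respect to Wiener measure, so its germ $\sigma$-field is trivial. Reverse martingale convergence gives the claim. ∎

## B Comparing a Sum with Its Leave-One-Out Sums

### B.1 Notation

A *configuration* has weights $v_j\in(0,1/2]$ with $\sum_{j=1}^dv_j=1$, and parameters $0\le\chi\le t<1$ with $t>0$. It consists of a sum
$$Y=Y_0+Y_1+\dots+Y_d$$
of independent centered variables such that:

- $Y_0\sim\mathcal N(0,\chi)$;
- for $j\ge1$, $Y_j$ has variance $(1-\chi)v_j$ and an independent Gaussian summand of variance $(t-\chi)v_j$.

All sums over $j$ run from $1$ to $d$, so $Y_0$ is never left out. Put $X_j=Y-Y_j$. The variable $Y$ has variance $1$ and a Gaussian summand of variance $t$. The variable $X_j$ has a Gaussian summand of variance at least $t/2$, and its variance is
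$$\rho_j^2=1-(1-\chi)v_j\ge\tfrac12.$$

The symbols of Appendix A refer to $Y$ when they carry no index, and to $X_j$ when they carry the index $j$. We further set
$$G_j=\psi_j(X_j),\qquad\lambda_j=\frac{T_j}T,\qquad m_j(x)=I(x)-\mathbb EI_j(x-Y_j),$$
$$V_j=\int I_j(x)\operatorname{Var}u(x+Y_j)\,dx,\qquad\mathcal H=H+\sum_jv_jH_j,$$
$$\Delta=(d-1)T^2+\chi-\sum_jT_j^2.$$
The function $m_j(x)$ measures the dependence of $\{Y>x\}$ on $Y_j$, and $\int m_j=T-T_j$.

### B.2 Bounds on the dependence

**Lemma 2.** *For every $x$,*
$$m_j(x)\ge\mathbb E\big[(\psi(x)-G_j)_+;\,Y>x\big]\ge0,\qquad\sum_jm_j(x)\le I(x).$$
*In particular $\lambda_j\le1$.*

*Proof.* Conditioning on $Y_j$ gives $\mathbb EI_j(x-Y_j)=\mathbb E[G_j;Y>x]$. The events $\{G_j>\psi(x)\}$ and $\{Y>x\}$ have the same probability, so
$$m_j(x)=\mathbb E\big[(G_j-\psi(x))(\mathbf 1_{G_j>\psi(x)}-\mathbf 1_{Y>x})\big].$$
The integrand is nonnegative, and the first claim follows.

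For the second claim, define
$$\mathcal D(q,p)=\mathcal I(p)+\mathcal I'(p)(q-p)-\mathcal I(q)\ge0.$$
This function is jointly convex, because its second derivative in the direction $(\dot q,\dot p)$ is
$$\mathcal I(q)\Big(\frac{\dot q}{\mathcal I(q)}-\frac{\dot p}{\mathcal I(p)}\Big)^2+\mathcal D(q,p)\frac{\dot p^2}{\mathcal I(p)^2}.$$
Since $\mathbb EF_j(x-Y_j)=F(x)$, we have
$$m_j(x)=\mathbb E\,\mathcal D\big(F_j(x-Y_j),F(x)\big).\tag{4}$$
Let $P_j=\mathbb P(Y\le x\mid Y_1,\dots,Y_j)$, with $P_0=F(x)$. The martingale property and Jensen's inequality, applied conditionally on $Y_j$, give
$$\mathbb E\mathcal I(P_{j-1})-\mathbb E\mathcal I(P_j)=\mathbb E\,\mathcal D(P_j,P_{j-1})\ge m_j(x).\tag{5}$$
Summing over $j$ completes the proof. ∎

### B.3 The comparison inequality

**Lemma 3.** *Let $s_1,\dots,s_d>0$, and put $\kappa_j=\lambda_j^3/s_j$ and $\Theta=\sum_j(\kappa_j-2\lambda_j^2+1)-1$. In every configuration,*
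$$\sum_js_j\eta_j-(d-1)\eta\;\ge\;T\int u^2\Big(\sum_j\kappa_jm_j-\Theta I\Big)+T\sum_j\kappa_jV_j-\frac{3\chi}{T\sqrt t}\,\eta-\frac\Delta{T^2}.$$

*Proof.* Each term is invariant under rescaling, with $\chi$ and $t$ scaling as variances. We may therefore normalize $T=1$ instead of $\operatorname{Var}Y=1$.

Let $R_j=\mathbb E[G_j\psi(Y)]$. By (3), $R_j=\int I_j(x)\,\mathbb E\omega(x+Y_j)\,dx$. Since $\omega_jI_j$ is the density of $X_j$ and $\mathbb Eu(Y)=\eta$,
$$\int I_j(x)u_j(x)\,\mathbb Eu(x+Y_j)\,dx=\eta+1-\frac{R_j}{\lambda_j}.$$
We also have
$$\int u_j^2I_j=\frac{\eta_j}{\lambda_j},\qquad\int I_j(x)\,\mathbb E\,u(x+Y_j)^2\,dx=\eta-\int u^2m_j.$$
A second moment is at least the corresponding variance, so
$$\int I_j(x)\,\mathbb E\Big(\frac{s_j}{\lambda_j}u_j(x)-u(x+Y_j)\Big)^2dx\ge V_j.$$
Expanding the square and multiplying by $\kappa_j$ yields
$$s_j\eta_j\ge(2\lambda_j^2-\kappa_j)\eta+\kappa_j\int u^2m_j+\kappa_jV_j+2\lambda_j(\lambda_j-R_j).\tag{6}$$
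The last term is at least $\lambda_j^2-R_j^2$.

Now apply the Efron–Stein inequality to $\psi(Y)$. The term for $Y_j$ is $1-\|\mathbb E[\psi(Y)\mid X_j]\|_2^2\le1-R_j^2$. By the Poincaré inequality, the term for $Y_0$ is at most $\chi\,\mathbb E\omega(Y)^2$. Hence
$$\sum_jR_j^2\le d-1+\chi\,\mathbb E\omega(Y)^2.$$
On the other hand, $\sum_j\lambda_j^2=d-1+\chi-\Delta$, and Lemma 1 gives
$$\mathbb E\omega(Y)^2-1=\int u^2(\omega+2)I\le\frac{3\eta}{\sqrt t}.$$
Thus $\sum_j(\lambda_j^2-R_j^2)\ge-\Delta-3\chi\eta/\sqrt t$. Summing (6) proves the lemma. ∎

## C Estimates near the Gaussian

In this appendix $W_2(Y,\Gamma)\le\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\varepsilon$, for fixed values of the parameters $t_0$ and $A$ below. The convergence is uniform in $d$, in $j$ and in the configuration.

### C.1 The centre

**Lemma 4.** *We have $T=1+o(1)$ and $T_j=\rho_j+o(1)$. If $t\ge t_0>0$, then uniformly for $|x|\le A$,*
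$$\psi(x)=x+o(1),\quad\omega(x)=1+o(1),\quad\psi_j(x)=\frac x{\rho_j}+o(1),\quad\omega_j(x)=\frac1{\rho_j}+o(1),$$
*and $\mathbb EI_j(x-Y_j)=\rho_j\varphi(x)+o(1)$. On the same range,*
$$\sum_j\big((1-\rho_j)\varphi(x)-m_j(x)\big)_+=o(1).\tag{7}$$

*Proof.* Take any sequence of configurations with $\varepsilon\to0$. We pass to subsequences freely.

Any partial sum of $Y_0,\dots,Y_d$ whose variance tends to $v$ converges to $\mathcal N(0,v)$ in $W_2$. Indeed, the partial sum and its complement are tight, and their limits are centered Gaussians by Cramér's theorem. The variances of these limits are at most $v$ and $1-v$, and they sum to $1$. So no variance is lost.

Applied to $Y$, $X_j$ and $Y_j$, this gives the claims on $T$ and $T_j$, uniform convergence of $F$ and $F_j$, and the claim on $\mathbb EI_j(x-Y_j)$. If $t\ge t_0$, then $F''$ and $F_j''$ are uniformly bounded. The densities then converge uniformly too, which gives the claims on $\omega$ and $\omega_j$.

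We have now shown that $|m_j-(1-\rho_j)\varphi|\le\zeta^2$ on $[-A,A]$ for all $j$, with some positive $\zeta\to0$. At most $1/\zeta$ indices have $v_j>\zeta$. Together they contribute at most $\zeta$ to (7).

Feller's theorem applies to the remaining indices. So there is $\zeta'\to0$ such that the sum of $\mathbb E[Y_j^2;|Y_j|>\zeta']$ over these indices tends to $0$. Taylor expansion gives
$$F_j(x-Y_j)-F(x)=-f_j(x)Y_j+O(Y_j^2+v_j).$$
On $\{|Y_j|\le\zeta'\}$, both arguments $q,p$ of $\mathcal D$ in (4) tend to $\Phi(x)$. There $\mathcal D(q,p)=(1+o(1))(q-p)^2/(2\varphi(x))$. Since $f_j(x)\to\varphi(x)$, we obtain
$$m_j(x)\ge\tfrac12\varphi(x)\,\mathbb E[Y_j^2;|Y_j|\le\zeta']-o(1)v_j.$$
Finally $1-\rho_j=\frac12\mathbb EY_j^2+o(1)v_j$ for these indices. Summation proves (7). ∎

### C.2 The tails

Put $m=\sum_j\rho_jm_j$. By Lemma 2 and $\rho_j\ge0.7$,
$$0.7\sum_jm_j\le m\le I.$$

**Lemma 5.** *Let $t\ge t_0$. There are $A_0$ and $C$, depending only on $t_0$, such that for $A\ge A_0$ and sufficiently small $\varepsilon=\varepsilon(t_0,A)$,*
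$$\int_{|x|>A}u^2\big(m-\tfrac12I\big)\ge\frac1{10}\int_{|x|>A}u^2I-\frac CA(\eta+\mathcal H).$$

*Proof.* Let $M=t_0^{-1/2}$, so that $\omega\le M$. The constant $C$ may change from line to line.

Let $(x^-,x^+)$ be the largest interval around $0$ on which $\omega>1/2$. Define $(x_j^-,x_j^+)$ in the same way from $\omega_j$. By Lemma 4, all these intervals contain $[-A,A]$.

**Step 1: The steep region.** We have
$$(u^2\psi I)'=2u\omega'\psi I+u^2\omega I-u^2\psi^2\omega I.$$
Integrate over compact intervals that contain the median and increase to $(x^-,x^+)$. The integral of the left-hand side is nonnegative. Using $1/2<\omega\le M$ and $2|u\omega'\psi|\le u^2\psi^2/4+4\omega'^2$, we get the Hardy inequality
$$\int_{x^-}^{x^+}u^2\psi^2I\le4M\int u^2I+16H.$$
Since $|\psi|\ge A-1$ outside $[-A,A]$,
$$\int_{(x^-,x^+)\setminus[-A,A]}u^2I\le\frac C{A^2}(\eta+H).\tag{8}$$
As $m\ge0$, this settles the steep region. By symmetry it remains to treat $[x^+,\infty)$ when $x^+<\infty$.

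**Step 2: The cost of flattening.** Put
$$a=\psi(x^+),\qquad a_j=\psi_j(x_j^+),\qquad b_j=\min(a,a_j),$$
with $a_j=\infty$ if $x_j^+=\infty$. All these levels are at least $A-1$.

Between the median and $x^+$, the slope $\omega$ falls from at least $0.9$ to $1/2$. By Cauchy–Schwarz,
$$0.4^2\le H\int_{\psi^{-1}(0)}^{x^+}\frac{dx}I\le2H\int_0^a\frac{dz}{\varphi(z)}\le\frac{4H}{a\varphi(a)}.$$
The last bound uses $z^2\le az$ on $[0,a]$. The same argument applies to each $X_j$. Hence
$$\varphi(a)\le Q:=\sum_jv_j\varphi(b_j)\le\frac CA\mathcal H.\tag{9}$$

**Step 3: The remaining tail comes from a single source.** We claim that
$$\int_{x^+}^\infty\sum_jm_j\ge0.9\int_{x^+}^\infty I-CQ.\tag{10}$$
For $x\ge x^++4$, let $h_x(y)=\min(1,(y-x)_+)$. Cauchy–Schwarz gives $(\mathbb Eh_x(Y))^2\le\bar\Phi(a)\,\mathbb Eh_x(Y)^2$. The Efron–Stein and Poincaré inequalities then give
$$\Phi(a)\,\mathbb P(Y>x+1)\le\operatorname{Var}h_x(Y)\le\sum_j\mathbb E\big(h_x(Y)-h_x(X_j)\big)^2+\mathbb P(x<Y<x+1).\tag{11}$$
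We multiply (11) by $\psi(x)$ and integrate over $x\ge x^++4$.

*The left-hand side.* Mills' bound gives $I(x+1)\le(\psi(x)+M+1)\,\mathbb P(Y>x+1)$. For large $A$, the left-hand side therefore contributes at least
$$0.99\int_{x^++5}^\infty I\ge0.99\int_{x^+}^\infty I-5\varphi(a).$$

*The last term.* It contributes at most $\mathbb E[\psi(Y);Y>x^+]=\varphi(a)$.

We split the $j$-th term of the sum into three parts.

*Rare values of $X_j$.* Let $\mathcal R_j=\{G_j>b_j\}\cup\{X_j>x^++1\}$. Chebyshev's inequality gives $\mathbb P(Y_j\ge-1)\ge1/2$. Thus $\mathbb P(X_j>x^++1)\le2\bar\Phi(a)$, and $\mathbb P(\mathcal R_j)\le3\bar\Phi(b_j)$.

We have $\int(h_x(Y)-h_x(X_j))^2dx\le\min(|Y_j|,Y_j^2)$. Wherever this integrand is nonzero, $\psi(x)\le\psi(X_j)_++M|Y_j|$. Since $X_j$ and $Y_j$ are independent, the contribution of $\mathcal R_j$ is at most
$$v_j\,\mathbb E[\psi(X_j)_++M;\mathcal R_j]\le v_j\,\mathbb E[\psi(Y)_++2M;\mathcal R_j]\le Cv_j\varphi(b_j).$$
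The last step uses that $\psi(Y)$ is standard normal, so that
$$\mathbb E[\psi(Y)_+;\mathcal R_j]\le b_j\,\mathbb P(\mathcal R_j)+\mathbb E(\Gamma-b_j)_+\le3\varphi(b_j).$$

Outside $\mathcal R_j$ we have $h_x(X_j)=0$ and $G_j\le b_j$. It remains to bound $\psi(x)\,\mathbb P(Y>x,\,G_j\le b_j)$.

*Typical values of $X_j$.* Since $\psi(x)\ge b_j$, Lemma 2 gives
$$\psi(x)\,\mathbb P\big(Y>x,\;G_j\le b_j/20\big)\le\tfrac{20}{19}\,m_j(x).$$

*Intermediate values of $X_j$.* Condition on $Y_j$ and put $g=\max(b_j/20,\psi_j(x-Y_j))$. For large $A$ we have $g\ge3$. The event $\{Y>x,\;b_j/20<G_j\le b_j\}$ equals $\{g<G_j\le b_j\}$. If it is nonempty, its probability is at most
$$\bar\Phi(g)\le e^{-g}\varphi(g-1)\le e^{-b_j/20}\,\mathbb P(g-2<G_j\le g-1\mid Y_j).$$
On the last event $G_j\le b_j-1$. Also $Y>x-4$ there, because $\omega_j>1/2$ on $\psi_j^{-1}([g-2,g])$. Averaging over $Y_j$ and applying Lemma 2 at $x-4$ gives
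$$\mathbb P\big(Y>x,\;b_j/20<G_j\le b_j\big)\le\frac{e^{-b_j/20}\,m_j(x-4)}{\psi(x-4)-b_j+1}.$$
Since $\psi(x)\le\psi(x-4)+4M$ and $\psi(x-4)\ge b_j$,
$$\psi(x)\,\mathbb P\big(Y>x,\;b_j/20<G_j\le b_j\big)\le(b_j+4M)e^{-b_j/20}\,m_j(x-4)\le0.01\,m_j(x-4)$$
for large $A$.

Adding the contributions, we find
$$0.99\int_{x^+}^\infty I\le1.07\int_{x^+}^\infty\sum_jm_j+CQ,$$
which implies (10).

**Step 4: Inserting the weight.** By (10), $\int_{x^+}^\infty(m-I/2)\ge0.13\int_{x^+}^\infty I-CQ$. Moreover $|u^2-T^{-2}|\le C\omega$, and $\int_{x^+}^\infty\omega I=\bar\Phi(a)\le Q$. Since $|m-I/2|\le I$, we may exchange the weights $T^{-2}$ and $u^2$ at a cost of $CQ$. Hence
$$\int_{x^+}^\infty u^2\big(m-\tfrac12I\big)\ge\frac1{10}\int_{x^+}^\infty u^2I-CQ.$$
Together with (8) and (9), this proves the lemma. ∎

### C.3 Two lower bounds

Define the following affine function of $\theta$:
$$E_\theta=\sum_j(1-v_j+\theta v_j)\,\eta_j-(d-1)\eta.$$

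**Lemma 6.** *For every $t_0>0$ and $\delta\in(0,1/2]$ there is $\varepsilon>0$ such that the following hold whenever $W_2(Y,\Gamma)\le\varepsilon$.*

*(a) For all $t$,*
$$E_{1-\delta}\ge\Big(\frac14-2\delta-\frac{4\chi}{\sqrt t}\Big)\eta-\frac{(1+\eta)\Delta_+}{T^2}.$$

*(b) If $t\ge t_0$ and $\Delta\le0$, then*
$$E_{-\delta}\ge\Big(\frac{t-\chi}{20}-10\delta-\frac{12\chi}{\sqrt t}\Big)\eta-\frac{\delta t}3\,\mathcal H.$$

*Proof.* By Lemma 4 we may assume that $T\ge3/4$ and $\lambda_j\ge T_j\ge0.7$.

**Step 1: Proof of (a).** Take $s_j=1-\delta v_j$ in Lemma 3. For $0.7\le\lambda\le1$,
$$\lambda^3-2\lambda^2+1=(1-\lambda^2)\Big(1-\frac{\lambda^2}{1+\lambda}\Big)\le\tfrac34(1-\lambda^2).$$
We also have $\sum_j(1-\lambda_j^2)\le1+\Delta_+/T^2$ and $\sum_j(1/s_j-1)\le2\delta$. Thus $\Theta\le-\frac14+2\delta+\Delta_+/T^2$. Since $m_j\ge0$ and $V_j\ge0$, (a) follows.

**Step 2: The coefficients in (b).** We have $1-\lambda_j\ge\int m_j$. Integrating (7) over an arbitrarily large interval shows that $\sum_j(\lambda_j-\rho_j)_+=o(1)$. The assumption $\Delta\le0$ gives
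$$\sum_j\lambda_j^2\ge d-1+\chi=\sum_j\rho_j^2.$$
These two facts imply $\sum_j|\lambda_j-\rho_j|=o(1)$.

Take $s_j=1-(1+\delta)v_j\in[1/4,1]$. Then $|s_j-\rho_j^2|=(\delta+\chi)v_j$, so
$$K:=\sum_j|\kappa_j-\rho_j|\le4(\delta+\chi)+o(1).$$
Put $\Theta_0=\sum_j\rho_j(1-\rho_j)$. Since $\rho_j(1-\rho_j)\le\frac12(1-\rho_j^2)$, we have $\Theta_0\le1/2$. Furthermore
$$\Theta\le\Theta_0+K,\qquad\sum_j\kappa_jm_j\ge m-KI,\qquad\kappa_j\ge\lambda_j^3\ge\tfrac13.$$
Lemma 3 therefore gives
$$E_{-\delta}\ge T\int u^2(m-\Theta_0I)+\frac T3\sum_jV_j-\Big(8\delta+\frac{12\chi}{\sqrt t}+o(1)\Big)\eta.\tag{12}$$
On $[-A,A]$, (7) gives $m\ge(\Theta_0-o(1))I$. Outside this interval we use Lemma 5. Together,
$$\int u^2(m-\Theta_0I)\ge\frac1{10}\int_{|x|>A}u^2I-o(1)\eta-\frac CA(\eta+\mathcal H).\tag{13}$$

**Step 3: The gain in the centre.** Let $\bar u_j(x)=\mathbb Eu(x+Y_j)$. Taking the covariance of $u(x+Y_j)$ with the Gaussian summand of $Y_j$ gives
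$$\operatorname{Var}u(x+Y_j)\ge(t-\chi)v_j\,\bar u_j'(x)^2.$$
By Lemma 4, the weight $I_j$ equals $(1+o(1))\varphi(x/\rho_j)$ on $[-A-1,A+1]$. It therefore satisfies the Poincaré inequality on this interval with constant $2$. Outside this interval, $I_j\le\varphi(A+1)+o(1)$. So for large $A$ and $|x|\le A$,
$$\mathbb E\big[I_j(x-Y_j);\,|x-Y_j|\le A+1\big]\ge\rho_j\varphi(x)-\varphi(A+1)-o(1)\ge\tfrac12I(x).$$
It follows that
$$\min_k\int_{-A}^A(u-k)^2I\le2\min_k\int_{-A-1}^{A+1}I_j(x)\,\mathbb E\big(u(x+Y_j)-k\big)^2dx\le2V_j+4\int I_j\,\bar u_j'^2.$$
Multiplying by $(t-\chi)v_j$ and summing over $j$ gives
$$(t-\chi)\min_k\int_{-A}^A(u-k)^2I\le6\sum_jV_j.$$
Finally, $\int uI=0$ and $\int_{|x|>A}I=2\bar\Phi(A)+o(1)$. By Cauchy–Schwarz, the minimum is at least $\int_{-A}^Au^2I-\eta/A$ for large $A$. Hence
$$\sum_jV_j\ge\frac{t-\chi}6\int_{-A}^Au^2I-\frac\eta A.\tag{14}$$

**Step 4: Choice of parameters.** Insert (13) and (14) into (12). The positive terms add up to at least $(t-\chi)\eta/20$. First choose $A$ so that the terms of order $1/A$ are at most $\delta\eta+\delta t_0\mathcal H/3$. Then choose $\varepsilon$ so that the $o(1)$ terms are at most $\delta\eta$. This proves (b). ∎

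## D Proof of Theorem 3

Indices with $\alpha_j=0$ contribute equally to both sides of (2), so we discard them. Put $v_j=\alpha_j^2$. If $S$ is Gaussian, then so are all the sources by Cramér's theorem, and (2) is an equality. Assume from now on that $S$ is not Gaussian.

**Step 1: A schedule for the noise.** Let $\tau_1=200^{-2}$ and $\tau_0=c^2\tau_1$, where $c\in(0,1/4]$ is fixed below. Define a continuous, piecewise linear function $\gamma$ by $\gamma(0)=0$ and
$$\gamma'=1\text{ on }(0,\tau_0),\qquad\gamma'=c\text{ on }(\tau_0,\tau_1),\qquad\gamma'=0\text{ on }(\tau_1,\infty).$$
Consider
$$\mu(\tau)=\frac{\gamma'}4+(1-\gamma')\frac{\tau-\gamma}{20(1+\tau)}-\frac{12\gamma}{\sqrt\tau}.$$
On the first two intervals, $\gamma/\sqrt\tau\le2c\sqrt{\tau_1}=c/100$, so $\mu\ge0.13\,c$. On the third, $\gamma\le2c\tau_1$, so $\mu\ge\tau_1/80-24c\sqrt{\tau_1}$.

Fix $c$ so small that $\inf\mu>0$. Then fix $\delta\in(0,1/2]$ with $12\delta\le\inf\mu$. Let $\varepsilon_0$ be the value given by Lemma 6 for this $\delta$ and for $t_0=\tau_0/(1+\tau_0)$. As in that proof, we take it small enough that $T\ge3/4$ and $T_j\ge0.7$ in every configuration considered. All these constants are absolute.

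**Step 2: The flow.** For $\tau\ge0$, take independent Gaussian noises and set
$$Y_0\sim\mathcal N(0,\gamma(\tau)),\qquad Y_j=\alpha_jZ_j+\mathcal N\big(0,v_j(\tau-\gamma(\tau))\big).$$
Then $Y$ has the law of $S+\sqrt\tau\,\Gamma$. The variable $X_j$ is $S-\alpha_jZ_j$ plus Gaussian noise of variance $\sigma_j=\tau-v_j(\tau-\gamma)$, and
$$\sigma_j'=1-v_j+\gamma'v_j\ge\tfrac12,\qquad\sum_j\sigma_j'=d-1+\gamma'.$$
For $\tau>0$, division by $\sqrt{1+\tau}$ gives a configuration with $t=\tau/(1+\tau)$ and $\chi=\gamma/(1+\tau)$. By Theorem 1, it lies within distance $\varepsilon_0$ of $\Gamma$.

Below, $\mathcal H$ refers to this normalized configuration. The quantities $T$, $T_j$ and
$$\Delta(\tau)=(d-1)T^2+\gamma-\sum_jT_j^2$$
refer to the unnormalized variables. The quantities $\eta$, $\eta_j$, $E_\theta$ and $\Delta/T^2$ do not depend on the normalization.

We must show that $\Delta(0)>0$. The variances satisfy $\sum_j\operatorname{Var}X_j=(d-1)\operatorname{Var}Y+\gamma$. Lemma 1 therefore gives
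$$\Delta'=-E_{\gamma'}\ \text{ a.e.},\qquad\lim_{\tau\to\infty}\Delta(\tau)=0.\tag{15}$$

**Step 3: A Lyapunov function.** Put
$$L(\tau)=\Delta(\tau)+\delta\tau\Big(\eta+\sum_jv_j\eta_j\Big)\ge\Delta(\tau).$$
By Lemma 1, $L$ is locally absolutely continuous on $(0,\infty)$ and $L(0+)=\Delta(0)$. Apply part 2 of that lemma to $Y$ and to each $X_j$. Since $\sigma_j'\ge1/2$ and the normalized values of $T$ and $T_j$ are at least $0.7$, we obtain
$$L'\le-E_{\gamma'-\delta}+\delta\eta-\frac{\delta t}3\mathcal H\quad\text{a.e.}\tag{16}$$
Because $E_\theta$ is affine in $\theta$,
$$E_{\gamma'-\delta}=\gamma'E_{1-\delta}+(1-\gamma')E_{-\delta}.$$

**Step 4: A violation persists.** Suppose that $\Delta(0)\le0$. On $(0,\tau_0)$ we have $\gamma'=1$. Using $\chi/\sqrt t\le\gamma/\sqrt\tau$, Lemma 6(a) and (16) give
$$L'\le-\delta\eta+\frac{1+\eta}{T^2}\,L_+.$$
The coefficient of $L_+$ is $O(\tau^{-1/2})$ by Lemma 1, hence integrable. Gronwall's inequality shows that $L\le0$ on $(0,\tau_0]$. Since $Y$ is not Gaussian, $\eta>0$, and therefore $L(\tau_0)<0$.

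For $\tau>\tau_0$, as long as $L<0$ we have $\Delta<0$, and both parts of Lemma 6 apply. With (16) they give
$$L'\le-(\mu-11\delta)\,\eta\le0.$$
Consequently $\Delta(\tau)\le L(\tau)\le L(\tau_0)<0$ for all $\tau\ge\tau_0$. This contradicts (15). Hence $\Delta(0)>0$, which is (2) with strict inequality. ∎

## E Proofs of the Remaining Results

### E.1 Proof of Corollary 2

Apply Theorem 3 with $d=n+1$ and equal weights. By (1),
$$w_{n+1}\le\varepsilon_0\quad\Longrightarrow\quad w_{n+1}<w_n.\tag{17}$$
Theorem 1 gives $w_{n+1}^2\le w_n^2+w_1^2/(n+1)$, and $w_1^2\le2$. For large $n$ the last term is small for every law. For bounded $n$, the first argument in the proof of Lemma 4 shows that $w_1\to0$ as $w_n\to0$, uniformly over laws.

Hence there is an absolute $\varepsilon_1>0$ such that $w_n\le\varepsilon_1$ implies $w_{n+1}\le\varepsilon_0$. Parts 1 and 2 now follow from (17), by induction and because $w_n\to0$.

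For part 3, use the sources $(Z_i+\sigma\Gamma_i)/\sqrt{1+\sigma^2}$. By Theorem 1, all their normalized sums have squared distance at most $2/(1+\sigma^2)$ from $\Gamma$. So (17) applies at every $n$ once $\sigma\ge\sqrt2/\varepsilon_0$. ∎

### E.2 Proof of Proposition 1

By continuity we may assume that the $Z_i$ have a nondegenerate Gaussian summand. Let $\ell_k=T(Z_1+\dots+Z_k)$. Use the martingale $P_j$ of Lemma 2 with $Y_0=0$ and $Y_j=Z_j$.

Joint convexity of $\mathcal D$, applied conditionally on $Z_2,\dots,Z_{j+1}$, and exchangeability give
$$\mathbb E\,\mathcal D(P_{j+1},P_j)\ge\mathbb E\,\mathcal D(P_j,P_{j-1}).$$
By the identity in (5), the right-hand side integrates over $x$ to $\ell_{d-j+1}-\ell_{d-j}$. Thus the sequence $(\ell_k)$ is concave.

Theorem 1 gives $\ell_{kn}\ge\sqrt k\,\ell_n$. On $[k,k+1]$, the ratio of the chord of the square root to the square root itself is at least
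$$\frac{2(k(k+1))^{1/4}}{\sqrt k+\sqrt{k+1}}\ge0.985.$$
Hence $T(S_m)\ge0.985\,T(S_n)$ for $m\ge n$. The claim follows from (1) and $T(S_n)\le1$. ∎

### E.3 Proof of Proposition 2

**One scale.** For small $v>0$, put $R=\log(1/v)$. Let $\Pi_r$ be a symmetric compound Poisson process with jumps $\pm R$ and total rate $v/R^2$. For $r\in\{1,2\}$, let
$$U_r=\sqrt{1-v}\,\Gamma+\Pi_r/\sqrt r.$$
We claim that, as $v\to0$,
$$W_p^p(U_r,\Gamma)=(1+o(1))\,r^{1-p/2}\,vR^{p-2}.$$
The upper bound follows from $W_p(U_r,\Gamma)\le v+\|\Pi_r/\sqrt r\|_p$, where the first term is negligible because $p>1$. For the lower bound, note that
$$\mathbb P\big(|U_r|\ge R/\sqrt r-2\sqrt R\big)\ge(1-o(1))\,\frac{rv}{R^2},\qquad\mathbb P\big(|\Gamma|>2\sqrt R\big)\le v^2.$$
Every coupling must therefore move mass $(1-o(1))rv/R^2$ over a distance of at least $R/\sqrt r-4\sqrt R$. This proves the claim. In particular,
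$$g(v):=W_p(U_2,\Gamma)-W_p(U_1,\Gamma)>0$$
for all small $v$.

**Infinitely many scales.** Choose small numbers $v_k$ with $\sum_kv_k<1$ and $(\sum_{i>k}v_i)^{1/2}\le g(v_k)/10$. Let $\Pi^{(k)}$ be independent processes with these parameters, and set
$$Z=\Big(1-\sum_kv_k\Big)^{1/2}\Gamma+\sum_k\sqrt{n_k}\,\Pi^{(k)}_{1/n_k},$$
where the integers $n_1<n_2<\cdots$ are chosen inductively. The variable $Z$ is standardized.

In $S_{rn_k}$, the $k$-th component has the law of $\Pi^{(k)}_r/\sqrt r$. By the central limit theorem, we can choose $n_k$ so large that the sum of the earlier components is within $g(v_k)/10$ in $W_2$ of a Gaussian of the same variance. The later components can be replaced by such a Gaussian at a cost of at most $2g(v_k)/10$.

Thus $S_{rn_k}$ is within $0.3\,g(v_k)$ in $W_p$ of the variable $U_r$ with parameter $v_k$, for $r=1,2$. It follows that $W_p(S_{2n_k},\Gamma)>W_p(S_{n_k},\Gamma)$ for every $k$. ∎
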